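\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\title{Universality of Thom Codes and Root Arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Every nonzero sign sequence is the Thom code of a root of some real
  polynomial. We show that deciding whether several given sequences are codes of
  roots of the same polynomial is complete for the existential theory of the
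  reals, when their length and number are part of the input. Moreover, the
  solution set of any finite system of strict integer polynomial inequalities
  is, up to a Euclidean factor, homeomorphic to the set of all polynomials with
  a prescribed set of Thom codes. Both results also hold for the order in which
  the real roots of a polynomial and its derivatives appear on the line.
  Non-real roots are allowed throughout; the real-rooted case remains open.
\end{abstract}

\section{Introduction}\label{SE:intro}
By Thom's lemma, a real root of a polynomial is identified by the signs of the
derivatives at that root. Since the work of Coste and Roy~\cite{CR}, these
\emph{Thom codes} have been a standard representation of real algebraic numbers.
They remain meaningful when the coefficients depend on parameters, which makes
them useful for quantifier elimination~\cite{PR}.

Weispfenning proposed Thom codes as a way to extend virtual substitution beyond
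degree two~\cite{W}. His outline groups the codes into maximally consistent
sets. Ko\v{s}ta and Sturm~\cite{KS} gave a framework that treats one code at a
time. They observed that, taken individually, all $3^n-1$ nonzero sign sequences
of length $n$ occur. Their framework avoids the question of which codes can
occur together.

A finer version of this question has a history of its own: in which order can
the real roots of $p$, $p'$, \dots,~$p^{(n-1)}$ appear? Rolle's theorem gives
necessary conditions, but they are insufficient already for $n=4$~\cite{An}.
Further restrictions, and classifications in low degrees, are known mostly for
real-rooted polynomials~\cite{Ko02,KoS,SS}.

We show that, for real polynomials of unbounded degree, both questions are as
hard as solving arbitrary systems of polynomial inequalities. Call the set of
codes of all real roots of a polynomial its \emph{Thom type}. We prove four
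results.
\begin{enumerate}
\item Let $U$ be the solution set of finitely many strict polynomial
  inequalities with integer coefficients. There is a set of codes such that the
  polynomials having it as their Thom type form a space homeomorphic to
  $U\times\R^N$ for some $N$ (Theorem~\ref{TH:types}). This is an analogue of
  Mn\"ev's universality theorem~\cite{Mn} for a single univariate polynomial.
\item The same holds for the polynomials with a prescribed order of the real
  roots of all derivatives (Theorem~\ref{TH:arr}).
\item It is $\exists\R$-complete, and hence NP-hard, to decide whether given
  codes occur together, whether they form a Thom type, and whether a given order
  of roots occurs (Theorem~\ref{TH:complete}). This holds even for codes without
  zeros and for orders without ties.
\item There are $2^{\Theta(n\log n)}$ Thom types in degree at most $n$. For
  infinitely many $n$, some of them are realized by integer polynomials, but
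  only with coefficients of $2^{n^{\Omega(1)}}$ bits
  (Propositions~\ref{PR:count} and~\ref{PR:bits}).
\end{enumerate}
None of these statements is claimed for the subclass of real-rooted polynomials.

The idea is to cut the sequence of derivatives into short blocks. If each block
is much larger than the blocks of higher order, then it behaves like an
independent quadratic or cubic polynomial. The signs of such a polynomial
express an inequality between the points at which they are taken. An arbitrary
polynomial with the same signs need not have this separation of magnitudes. We
therefore also prescribe the sign of the next derivative, so that the error can
only strengthen the intended inequality.

Section~\ref{SE:types} fixes the notation. Section~\ref{SE:mean} describes the
blocks, and Section~\ref{SE:encode} shows that their inequalities can encode any
strict system. Sections~\ref{SE:utypes} and~\ref{SE:uarr} prove the two
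universality theorems. Section~\ref{SE:complexity} derives the complexity
results. The last two sections discuss earlier work and open problems.

\section{Thom Types and Root Arrangements}\label{SE:types}
Let $p\in\R[x]$ be nonzero with $\deg p\leqslant n$. The \emph{Thom code} of a
real root $\xi$ of $p$ is
\[
  (\sgn p'(\xi),\dots,\sgn p^{(n)}(\xi))\in\{-1,0,1\}^n.
\]
A sign sequence is \emph{strict} if it contains no zero. For a set $\Theta$ of
sign sequences of length $n$, let $\cG(\Theta)$ be the set of all $p$ whose Thom
type contains $\Theta$, and let $\cT(\Theta)$ be the set of all $p$ whose Thom
type equals $\Theta$. Both are subsets of the coefficient space $\R^{n+1}$. We
call $\Theta$ \emph{jointly consistent} if $\cG(\Theta)\neq\emptyset$. In the
notation of~\cite{KS}, for nonzero sequences this says that the conjunction of
guards $\bigwedge_{\overline{s}\in\Theta}\Gamma(p,\overline{s})$ is satisfiable,
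where $p$ has indeterminate coefficients.

A polynomial $p$ of degree $n$ is \emph{generic} if no two of $p$, $p'$,
\dots,~$p^{(n-1)}$ have a common real root. List all their real roots from left
to right, writing the letter $j$ for a root of $p^{(j)}$. The resulting word is
the \emph{root arrangement} of $p$. For example, $x^2-1$ has the arrangement
$010$, and $x^2+1$ has the arrangement $1$. Given $n$ and a word $\omega$, let
$\cA(\omega)$ be the set of generic polynomials of degree $n$ with positive
leading coefficient and arrangement $\omega$.

We use the following standard form of Thom's lemma~\cite{CR}.

\begin{lemma}\label{LE:thom}
  Different real roots of $p$ have different Thom codes. Suppose that $p^{(j)}$
  has opposite nonzero signs at $\xi$ and $\zeta$, and that each of $p^{(j+1)}$,
  \dots,~$p^{(\deg p)}$ has the same nonzero sign at both points. Then
  $\xi<\zeta$ if and only if $p^{(j)}(\zeta)\,p^{(j+1)}(\zeta)>0$.\qed
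\end{lemma}

A \emph{basic open set} is a set
$U=\{y\in\R^l\mid F_1(y)>0,\dots,F_m(y)>0\}$, where the $F_j$ have integer
coefficients. A space is a \emph{cylinder} over $U$ if it is homeomorphic to
$U\times\R^N$ for some $N$. This relation is transitive, and a cylinder over $U$
is empty exactly when $U$ is. We call a construction that starts from $U$
\emph{efficient} if it takes polynomial time whenever the degrees of the $F_j$
are bounded by a constant and their coefficients are written in unary.

\begin{lemma}\label{LE:convex}
  Let $B$ be a metric space, and let $Y\subseteq B\times\R^N$ be open. If the
  fiber of $Y$ over every point of $B$ is nonempty and convex, then $Y$ is
  homeomorphic to $B\times\R^N$.
\end{lemma}
\begin{proof}
  Projecting away one coordinate at a time, we may assume $N=1$. A partition of
  unity gives a continuous function $s$ on $B$ whose graph lies in $Y$. Let
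  $\rho(y,t)$ be the minimum of $1$ and the distance from $(y,t)$ to the
  complement of $Y$. The map
  \[
    (y,t)\longmapsto\Bigl(y,\int_{s(y)}^t\frac{d\tau}{\rho(y,\tau)}\Bigr)
  \]
  is continuous and strictly increasing on each fiber. The integral diverges at
  both ends of the fiber, so the map is a bijection onto $B\times\R$. Its
  inverse is continuous by monotonicity.
\end{proof}

\section{Mean Value Constraints}\label{SE:mean}
For $\alpha<\beta$ put
\[
  M_2(\alpha,\beta)=\frac{\alpha+\beta}{2},\qquad
  M_3(\alpha,\beta)=\sqrt{\frac{\alpha^2+\alpha\beta+\beta^2}{3}},
\]
where $M_3$ is used only for $\alpha>0$. Thus $M_d(\alpha,\beta)^{d-1}$ is the
average of $x^{d-1}$ over $[\alpha,\beta]$. Both means are strictly increasing
in both arguments.

A \emph{mean value system} consists of a finite set $I\subseteq\Z$ of
\emph{positions}, with $0,1,2\in I$, and a finite set of \emph{constraints}. A
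constraint is a tuple $(d,\eta,a,c,b)$ with $d\in\{2,3\}$, $\eta\in\{-1,1\}$,
and positions $a<c<b$ such that $c=M_d(a,b)$. If $d=3$, then we require $a>2$
and call the constraint \emph{cubic}. A \emph{solution} is a strictly increasing
family $\xi=(\xi_i)_{i\in I}$ of real \emph{nodes} such that $\xi_0=0$,
$\xi_2=2$, and
\begin{equation}\label{EQ:constraint}
  \eta\bigl(\xi_c-M_d(\xi_a,\xi_b)\bigr)>0
\end{equation}
for every constraint. We call $u_i=\xi_i-i$ the \emph{displacement} at $i$. For
$d=2$, inequality~\eqref{EQ:constraint} reads $\eta(2u_c-u_a-u_b)>0$.

The \emph{block} of a constraint prescribes signs for $f$, $f'$,
\dots,~$f^{(d)}$ at the nodes, as shown in Table~\ref{TAB:block}. For a cubic
constraint it refers only to positions $i\geqslant0$.

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{llll}
    \hline
    & positive at $\xi_i$ for & negative at $\xi_i$ for & remaining signs\\\hline
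    $f$ & $i<a$ or $i>b$ & $a<i<b$ & $\eta$ at $\xi_a$, $-\eta$ at $\xi_b$\\
    $f'$ & $i>c$ & $i<c$ & $\eta$ at $\xi_c$\\
    $f''$, if $d=3$ & $i>0$ & & $-\eta$ at $\xi_0$\\
    $f^{(d)}$ & all $i$ & & \\\hline
  \end{tabular}
  \caption{The block of a constraint $(d,\eta,a,c,b)$}
  \label{TAB:block}
\end{table}

\begin{lemma}\label{LE:sound}
  Let $\xi$ be increasing with $\xi_0=0$, and put
  $J=[\min(0,\xi_a),\xi_b]$. Let $f$ be a polynomial of any degree that has the
  signs of the block of $(d,\eta,a,c,b)$ at the nodes in $J$. Assume that
  $\eta f^{(d+1)}>0$ on $J$. Then \eqref{EQ:constraint} holds, and
  $\{x\in J\mid f(x)<0\}$ is an interval.
\end{lemma}
\begin{proof}
  The derivative $f^{(d)}$ is monotone on $J$ and positive at both ends, so it
  is positive on $J$. For $d=2$ this makes $f$ convex. For $d=3$ it makes $f'$
  convex, and $f'(0)<0$. In both cases $f$ first decreases and then increases on
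  $J$, which proves the second claim. In both cases we also have $f''>0$ on
  $[\xi_a,\xi_b]$.

  Write $f'(x)=\phi(x^{d-1})$ on $[\xi_a,\xi_b]$. We claim that $\eta\phi$ is
  convex. For $d=2$ this is the assumption. For $d=3$ we have
  \[
    2\eta\phi'(x^2)=\frac{\eta f''(x)-\eta f''(0)}{x}+\frac{\eta f''(0)}{x}.
  \]
  The first summand increases with $x$ because $\eta f''$ is convex on $J$. The
  second increases because $\eta f''(0)<0$. This proves the claim.

  Jensen's inequality now gives
  \[
    \eta f'\bigl(M_d(\xi_a,\xi_b)\bigr)
    \leqslant\eta\,\frac{f(\xi_b)-f(\xi_a)}{\xi_b-\xi_a}
    <0<\eta f'(\xi_c).
  \]
  Since $f'$ increases on $[\xi_a,\xi_b]$, we obtain~\eqref{EQ:constraint}.
\end{proof}

Conversely, when the nodes are close to their positions, a satisfied constraint
is witnessed by a polynomial of degree $d$.

\begin{lemma}\label{LE:model}
  Let $\xi$ be increasing with $\xi_0=0$. Assume~\eqref{EQ:constraint} and
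  $|u_a|,|u_c|<1/100$. Define $\beta$ by $M_d(\xi_a,\beta)=\xi_c$. For
  $\theta>0$, let $f$ be the monic polynomial of degree $d$ with
  \[
    f(\xi_a+\eta\theta)=0,\qquad f'(\xi_c-\eta\theta)=0,\qquad
    f''(\eta\theta)=0\ \text{ if $d=3$}.
  \]
  \begin{enumerate}[label=(\roman*)]
  \item We have $\eta(\beta-\xi_b)>0$ and $|\beta-b|<1/10$.
  \item As $\theta\to0$, a second real root of $f$ tends to $\beta$. If $d=3$,
    then the third root of $f$ tends to $-\xi_a-\beta$, and the second root of
    $f'$ tends to $-\xi_c$.
  \item If $|u_i|<1/100$ for all $i$ and $\theta$ is small, then $f$ has the
    signs of the block.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The first part of (i) follows from the monotonicity of $M_d$. For $d=2$ we
  have $\beta=2\xi_c-\xi_a$. For $d=3$ we have
  \[
    |\beta-b|\,(\xi_a+\beta+b)=|3\xi_c^2-\xi_a^2-\xi_ab-b^2|\leqslant 9b/100.
  \]
  This proves (i). At $\theta=0$ the polynomial $f$ is $(x-\xi_a)(x-\beta)$ or
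  $(x-\xi_a)(x-\beta)(x+\xi_a+\beta)$, which gives (ii). Together these locate
  every root of $f$ and its derivatives relative to the nodes in question, and
  (iii) follows.
\end{proof}

We call $f$, for sufficiently small $\theta$, a \emph{model} of the constraint.

\section{Encoding Polynomial Inequalities}\label{SE:encode}
A Thom code prescribes the sign of every derivative. We must therefore know the
approximate location of all nodes before we know whether a solution exists. To
achieve this, we move the whole solution set into a very small neighborhood of a
known point.

\begin{lemma}\label{LE:normal}
  From a basic open set $U$ and an integer $r\geqslant3$ one can construct a
  system of inequalities in variables $z_i$, each of one of the forms
  \begin{itemize}
  \item $\ell(z)>0$, where $\ell$ is a homogeneous linear form over $\Z$;
  \item $\eta(w-v^2)>0$, where $\eta=\pm1$, $w$ is a variable, and
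    $v=z_i\pm z_j$.
  \end{itemize}
  Its solution set $Z$ is a cylinder over $U$. On $Z$, one distinguished
  variable is positive, and all variables have absolute value less than
  $5\varepsilon$, where $\varepsilon=2^{-2^{r-1}}$. With unary coefficients, the
  system has size $\Lambda_0+O(r)$, where $\Lambda_0$ does not depend on $r$.
  The construction is efficient, with $r$ in unary.
\end{lemma}
\begin{proof}
  Write every variable as a difference of two positive ones. By
  Lemma~\ref{LE:convex} we may thus assume that the inequalities $y_i>0$ are
  among those defining $U$.

  Let $D\geqslant1$ bound the degrees of the $F_j$. Take positive variables
  $w_0,\dots,w_r$, $t$, and $z_1,\dots,z_l$, subject to
  \begin{gather*}
    2w_1<w_0,\qquad w_0w_{i+1}<w_i^2\quad(1\leqslant i<r),\qquad w_0^2<w_r,\\
    t<w_0,\qquad z_i<w_0,\qquad t^DF_j(z/t)>0.
  \end{gather*}
  In the coordinates $\rho_i=w_i/w_0$ and $y=z/t$, these conditions say that
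  $y\in U$ and
  \[
    0<\rho_1<\tfrac12,\quad 0<\rho_{i+1}<\rho_i^2,\quad 0<w_0<\rho_r,\quad
    0<t<\frac{w_0}{\max(1,y_1,\dots,y_l)}.
  \]
  Hence the solution set is a cylinder over $U$, and on it all variables lie in
  $\left]0,\varepsilon\right[$. No inequality has a constant term. We
  distinguish the variable $w_0$.

  Write these inequalities in the form $F>0$. As long as one of them has a
  nonlinear monomial, replace a factor $zz'$ of that monomial by a new variable
  $z^*$. Add $0<z^*<zz'$ if the coefficient of the monomial is positive, and add
  $zz'<z^*<z$ if it is negative. The new system implies the old one, and its
  fibers over the old solution set are nonempty intervals. Again
  $0<z^*<\varepsilon$.

  In the end the only nonlinear inequalities are the added ones, which have the
  form $\eta(z^*-zz')>0$. Replace each of them by
  \[
    \eta\bigl(w-(z+z')^2\bigr)>0,\qquad
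    -\eta\bigl(w'-(z-z')^2\bigr)>0,\qquad
    \eta(4z^*-w+w')>0,
  \]
  with new variables $w$ and $w'$. The three left-hand sides add up to
  $4\eta(z^*-zz')$. So the fibers are nonempty open triangles, and on them
  $|w|,|w'|<5\varepsilon$. Lemma~\ref{LE:convex} applies to every step.
\end{proof}

\begin{proposition}[Encoding by Mean Values]\label{PR:encode}
  From a basic open set $U$ and $h\in\N$ one can construct a mean value system,
  with $L=\max I\geqslant100$ and solution set $S$, that has the following
  properties:
  \begin{enumerate}[label=(\roman*)]
  \item $S$ is a cylinder over $U$.
  \item On $S$ we have $u_1>0$ and $|u_i|<\min(2^{-L^2},2^{-2^h})$ for all
    $i\in I$.
  \item No two constraints agree in both $b$ and $\eta$.
  \end{enumerate}
  In addition, one can obtain either one of the following two properties:
  \begin{enumerate}[label=(\roman*),start=4]
  \item There are no negative positions.
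  \item The numbers $-c$ and $-a-b$, taken over all cubic constraints, lie in
    pairwise different open intervals bounded by consecutive negative positions.
    Every constraint with a negative position has a larger $b$ than all cubic
    constraints.
  \end{enumerate}
  The construction is efficient, with $h$ and the positions in unary.
\end{proposition}
\begin{proof}
  Apply Lemma~\ref{LE:normal} with $r=\Lambda_0+2h+r_0$, where $r_0$ is a large
  absolute constant. The resulting system has size $O(r)$. Below, $r^{O(1)}$
  denotes a polynomial bound that is independent of the input.

  Call a position a \emph{register} if it is congruent to $1$ modulo $8$ and
  different from $1$ and $9$. In Steps 1 and 2 we also allow homogeneous linear
  inequalities between the displacements of registers. We do not require the
  nodes to be increasing until the end of the proof.

  \emph{Step 1: Squares.} Number the quadratic inequalities $\eta(w-v^2)>0$ by
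  $j=1,\dots,m$. For the $j$th one put
  \[
    \lambda=8(2m+j)+3,\qquad (a,c,b)=(11\lambda,\,259\lambda,\,443\lambda).
  \]
  These are registers, and $c=M_3(a,b)$. All $3m$ of them are different, because
  the ratio of any two values of $\lambda$ is less than $3/2$. Further positive
  registers will be taken consecutively to the right of these.

  For each variable $z_i$ take a new register whose displacement stands for
  $200z_i$, and keep the linear inequalities. Put
  \[
    A=11-248v-16w,\quad B=443+184v-16w,\quad C=259+32v+16w.
  \]
  Expanding gives
  \begin{equation}\label{EQ:square}
    3C^2-(A^2+AB+B^2)=216^2\,(w-v^2).
  \end{equation}
  Replace $\eta(w-v^2)>0$ by the constraint $(3,\eta,a,c,b)$ and the conditions
  that
  \[
    \Delta_a=\eta(\xi_a-\lambda A),\qquad
    \Delta_b=\eta(\xi_b-\lambda B),\qquad
    \Delta_c=\eta(\lambda C-\xi_c)
  \]
  are positive. These three expressions are homogeneous linear forms in the
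  displacements. Finally, impose the temporary condition
  \begin{equation}\label{EQ:range}
    |u_i|<1\quad\text{for all registers introduced so far.}
  \end{equation}

  Under~\eqref{EQ:range} we have $|v|,|w|<1/100$. Hence $\lambda A$,
  $\lambda B$, $\lambda C$, $\xi_a$, $\xi_b$, $\xi_c$ all exceed $1$. In this
  range $3\xi_c^2-\xi_a^2-\xi_a\xi_b-\xi_b^2$ increases with $\xi_c$, and
  decreases with $\xi_a$ and $\xi_b$, at rate at least $1$. The constraint
  and~\eqref{EQ:square} therefore imply
  \[
    0<\Delta_a+\Delta_b+\Delta_c<216^2\lambda^2\,\eta(w-v^2).
  \]
  Thus every solution lies over a point of $Z$, and all its displacements are
  bounded by $r^{O(1)}\varepsilon$.

  Over a point of $Z$, all sufficiently small positive values of the $\Delta$'s
  are admissible. Admissible values remain so when one of them is replaced by a
  smaller positive value. Projecting away the $\Delta$'s one at a time thus
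  gives interval fibers, and the new solution set is a cylinder over $Z$.

  To obtain (v), add all negative registers down to the first one that is below
  all the numbers $-a-b$. Require each of their displacements to lie strictly
  between $0$ and the displacement for the distinguished variable. The fibers
  are again nonempty intervals. The numbers $-259\lambda$ and $-454\lambda$ are
  not registers, and any two of them differ by more than $8$. This gives the
  first part of (v).

  \emph{Step 2: Sums.} A \emph{comparison} is an inequality of the form
  $u_a<u_{a'}$, $0<u_{a'}$, or $u_a<0$, where $a$ and $a'$ are registers. Clear
  denominators in each linear inequality of Step 1, repeat terms, and pad with
  zeros, to bring it into the form
  \[
    y_1+\dots+y_{2^g}<y_1'+\dots+y_{2^g}'.
  \]
  Here every term is a displacement or zero, and $2\leqslant2^g\leqslant
  r^{O(1)}$. We make sure that a zero occurs on the right.

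  Group the terms on each side in pairs. For a pair $y_1$, $y_2$ on the left,
  take three new consecutive registers $a<c<b$ and impose
  \[
    y_1<u_a,\qquad y_2<u_b,\qquad u_a+u_b<2u_c.
  \]
  These are two comparisons and the constraint $(2,1,a,c,b)$. Replace the pair
  by $u_c$. Treat the pairs on the right in the same way, with the three
  inequalities reversed. After $g$ rounds only a comparison is left.

  The original inequality is a sum of the new ones with positive integer
  weights. So it is implied by them, and its slack, the difference of its two
  sides, bounds each of their slacks. By induction on the rounds, all new
  displacements are bounded by $r^{O(1)}\varepsilon$. Conversely, if the
  original inequality holds, then the new ones can be satisfied by choosing
  small slacks in every round. Since they are linear, Lemma~\ref{LE:convex}
  applies.

  \emph{Step 3: Comparisons.} Let there be $N$ comparisons. Let $W$ be the least
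  multiple of $8$ that exceeds both $100$ and twice the absolute value of every
  register. Put $L=W+8N-1$. Add the positions $1$, $3$, $9$ and all even
  positions from $0$ to $L-1$, and put $u_0=u_2=0$. Impose the constraints
  \begin{gather*}
    (2,1,0,1,2),\quad (2,1,1,2,3),\quad (2,-1,0,2,4),\\
    (2,1,0,3,6),\quad (2,-1,0,9,18).
  \end{gather*}
  For every even position $b\geqslant8$, impose $(2,\eta,b-8,b-4,b)$, where
  $\eta=-1$ if $4$ divides $b$, and $\eta=1$ otherwise. We call these positions
  and constraints the \emph{ruler}. The ruler implies
  \begin{equation}\label{EQ:ruler}
    \begin{gathered}
      0<u_4<u_8<\cdots,\qquad 0>u_6>u_{10}>\cdots,\\
      0<u_1<-u_3<-u_6,\qquad u_9<0.
    \end{gathered}
  \end{equation}
  Its constraints can be satisfied one displacement at a time, with $u_9$ last.
  As they are homogeneous, they have arbitrarily small solutions.

  Write each comparison as $u_a<u_{a'}$, taking $a=1$ for a zero on the left and
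  $a'=9$ for a zero on the right. For comparison number $\nu=0,\dots,N-1$, put
  $e=W+8\nu+3$. Add the positions $e$, $e+2$, $e+4$, and replace the comparison
  by the four constraints
  \begin{align*}
    u_a+u_e&<2u_{(a+e)/2}, & u_e+u_{e+2}&>2u_{e+1},\\
    u_{e+2}+u_{e+4}&<2u_{e+3}, & u_{a'}+u_{e+4}&>2u_{(a'+e+4)/2}.
  \end{align*}
  The midpoints in the left column are congruent to $2$ modulo $4$, and those in
  the right column are divisible by $4$. Hence~\eqref{EQ:ruler} gives
  \begin{equation}\label{EQ:chain}
    u_a<-u_e<u_{e+2}<-u_{e+4}<u_{a'},
  \end{equation}
  and the original comparison follows. Conversely, suppose that all original
  comparisons hold. Choose $u_e$, $u_{e+2}$, $u_{e+4}$ as in~\eqref{EQ:chain},
  reading $u_1$ and $u_9$ as zero. Any sufficiently small solution of the ruler
  then satisfies all new constraints. These are linear, so
  Lemma~\ref{LE:convex} applies once more.

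  Let $\mu$ be the largest absolute value of a displacement of a register.
  By~\eqref{EQ:ruler} and~\eqref{EQ:chain}, it also bounds the displacements at
  all positions $e$, $e+2$, $e+4$. It bounds $|u_9|$, because position $9$
  occurs in some comparison. The constraints of the last comparison show that it
  bounds $|u_{L-3}|$ and $|u_{L-1}|$. By~\eqref{EQ:ruler} it then bounds the
  whole ruler. Thus all displacements are at most $r^{O(1)}2^{-2^{r-1}}$ in
  absolute value, while $L\leqslant r^{O(1)}$. For large $r_0$ this gives the
  bounds in (ii).

  It remains to remove~\eqref{EQ:range}. We have just seen that it implies,
  together with the constraints, that the nodes are increasing. Conversely, let
  the nodes be increasing and satisfy the constraints. For a positive register
  $i$, \eqref{EQ:ruler} gives
  \[
    i-1<\xi_{i-1}<\xi_i<\xi_{i+1}<i+1,
  \]
  which is~\eqref{EQ:range}. So the set that we have described is exactly $S$,
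  and (i) and (ii) follow.

  The only positions that occur as $b$ in two constraints are $18$ and the
  positions $e+4$, and there the two signs differ. This proves (iii). Negative
  positions occur only in constraints of Step 3 with $b>W$, which completes (v).
\end{proof}

\section{Universality of Thom Types}\label{SE:utypes}
For nodes $\xi=(\xi_i)_{i\in I}$ put $k=|I|$ and
\[
  Q_\xi=\prod_{i\in I}(x-\xi_i),\qquad
  q_\xi=Q_\xi\cdot\bigl((x+K)^2+1\bigr).
\]
The polynomial $q_\xi$ will govern the derivatives of lowest order and make the
nodes roots. The integer $K$ serves to avoid zero signs.

\begin{lemma}\label{LE:bottom}
  Let $I\subseteq\{0,\dots,L\}$ be nonempty, where $L\geqslant100$. In time
  polynomial in $L$ one can find $K\in\N$ and signs $s_{ij}\in\{-1,1\}$ such
  that
  \[
    \sgn q_\xi^{(j)}(\xi_i)=s_{ij}\qquad(i\in I,\ 1\leqslant j\leqslant k+2)
  \]
  whenever all displacements have absolute value less than $2^{-L^2}$.
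\end{lemma}
\begin{proof}
  First let $\xi_i=i$ for all $i$, and write $Q=Q_\xi$. Then $q_\xi^{(j)}(i)$
  equals
  \[
    \bigl((i+K)^2+1\bigr)Q^{(j)}(i)+2j(i+K)Q^{(j-1)}(i)+j(j-1)Q^{(j-2)}(i),
  \]
  where the last term is absent for $j=1$. By Rolle's theorem, all nonconstant
  derivatives of $Q$ have only simple roots. For $j\leqslant k+1$ it follows
  that $Q^{(j)}(i)$ and $Q^{(j-1)}(i)$ do not both vanish. For $j=k+2$ the last
  term is nonzero. So each of these $k(k+2)$ expressions is a nonzero polynomial
  in $K$ of degree at most $2$. Hence some $K\leqslant2k(k+2)$ makes all of them
  nonzero integers. Let the $s_{ij}$ be their signs.

  As a polynomial in the nodes, $q_\xi^{(j)}(\xi_i)$ has degree at most $k+2$,
  and the absolute values of its coefficients sum to at most
  $(k+2)!\,2^k(K+2)^2$. The allowed displacements change its value by at most
  \[
    (k+2)(L+1)^{k+1}(k+2)!\,2^k(K+2)^2\,2^{-L^2}<1,
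  \]
  where we use $k\leqslant L+1$ and $L\geqslant100$.
\end{proof}

The \emph{sign list} of a polynomial $f$ at a point consists of the signs of
$f$, $f'$, \dots,~$f^{(\deg f)}$ there. Such lists can be concatenated.

\begin{lemma}\label{LE:stack}
  Let $\xi$ and $K$ be as in Lemma~\ref{LE:bottom}. Let $g_0=1$, $g_1$,
  \dots,~$g_m$ be polynomials whose sign lists at all nodes are strict. Define
  $n$ by
  \[
    n=k+2+\sum_{t=0}^m(\deg g_t+1),
  \]
  and assume that $n-k$ is even. Then there is a polynomial of degree $n$ whose
  real roots are exactly the nodes, and whose Thom code at $\xi_i$ is
  $(s_{i1},\dots,s_{i,k+2})$ followed by the sign lists of $g_m$, \dots,~$g_0$
  at $\xi_i$.
\end{lemma}
\begin{proof}
  Put $P_0=1$. Obtain $P_t$ by integrating $P_{t-1}$ exactly $\deg g_t+1$ times
  and adding a large positive multiple of $g_t$. At each node, the sign list of
  $P_t$ is that of $g_t$ followed by that of $P_{t-1}$.

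  Integrate $P_m$ another $k+3$ times, and let $R_1$ be the quotient of the
  result on division by $Q_\xi$. Put
  \[
    p=Q_\xi R_1+\kappa q_\xi
     =Q_\xi\cdot\bigl(R_1+\kappa((x+K)^2+1)\bigr).
  \]
  Then $p^{(k+3)}=P_m$, so $p$ has the required codes for large $\kappa$. The
  polynomial $R_1$ has even degree $n-k$ and positive leading coefficient. Hence
  the second factor is positive on $\R$ for large $\kappa$.
\end{proof}

One difficulty remains. Lemma~\ref{LE:sound} needs the sign of $f^{(d+1)}$ on a
whole interval, whereas Thom codes give it only at the nodes. We deal with this
by ordering the constraints from right to left. Control is then lost only on
intervals that no later constraint uses.

\begin{theorem}[Universality of Thom Types]\label{TH:types}
  For every basic open set $U$ there are $n$ and a set $\Theta$ of strict sign
  sequences of length $n$ such that both $\cG(\Theta)$ and $\cT(\Theta)$ are
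  cylinders over $U$. The construction of $\Theta$ is efficient.
\end{theorem}
\begin{proof}
  Take the system of Proposition~\ref{PR:encode} with property (iv) and any
  $h$. Number its constraints $(d_t,\eta_t,a_t,c_t,b_t)$, $1\leqslant
  t\leqslant m$, by decreasing $b_t$. In case of a tie, put $\eta_t=1$ first.
  Set $\sigma_0=1$ and $\sigma_t=\eta_t\sigma_{t-1}$.

  We prescribe signs at the nodes, working from the derivative of highest order
  downwards. For $t=1,\dots,m$ we use
  \begin{itemize}
  \item one derivative with the sign $\sigma_{t-1}$ at all nodes, which we call
    the $t$th \emph{separator};
  \item then $d_t+1$ derivatives with the signs of the block of the $t$th
    constraint, multiplied by $\sigma_t$.
  \end{itemize}
  If necessary, we use one more derivative, positive at all nodes, to make $n-k$
  even. The orders $1$, \dots,~$k+2$ receive the signs $s_{ij}$ of
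  Lemma~\ref{LE:bottom}. This defines a strict sequence $\overline{s}_i$ for
  each $i\in I$, without reference to any solution. Let $\Theta$ be the set of
  these sequences. They are pairwise different, by Lemma~\ref{LE:thom} applied
  to $q_\xi$ with $\xi_i=i$.

  Let $p\in\cG(\Theta)$, and let $\xi_i$ be its root with code $\overline{s}_i$.
  We first show that these roots increase with $i$. For $i<i'$, let $j$ be the
  highest order at which $\overline{s}_i$ and $\overline{s}_{i'}$ differ. Then
  $j$ and $j+1$ belong to the same block, or both belong to the orders $1$,
  \dots,~$k+2$. Each of these groups of signs is realized on its own by a
  polynomial of the corresponding degree at increasing nodes. For the lowest
  orders this is Lemma~\ref{LE:bottom}. For a block it is Lemma~\ref{LE:model},
  with a small $u_c$ of sign $\eta$ and all other displacements zero. Applying
  Lemma~\ref{LE:thom} to that polynomial and then to $p$ gives $\xi_i<\xi_{i'}$.

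  Substitutions $x\mapsto\alpha x+\gamma$ with $\alpha>0$ preserve Thom codes.
  Exactly one of them makes $\xi_0=0$ and $\xi_2=2$; we then call $p$
  \emph{normalized}. The roots $\xi_i$ depend continuously on $p$, because their
  codes are strict. Hence $\cG(\Theta)$ and $\cT(\Theta)$ are cylinders over
  their subsets of normalized polynomials.

  Let $p\in\cG(\Theta)$ be normalized. We show by induction on $t$ that the
  $t$th separator has the sign $\sigma_{t-1}$ on all of $[0,\xi_{b_t}]$. The
  first separator is the constant $p^{(n)}$. Assume the claim for $t$. Let $j$
  be the lowest order in the $t$th block, and put $f=\sigma_tp^{(j)}$. Then
  $\eta_tf^{(d_t+1)}>0$ on $[0,\xi_{b_t}]$. By Lemma~\ref{LE:sound}, the $t$th
  constraint holds, and the part of this interval on which $f$ is negative is an
  interval.

  Suppose that $t<m$. If $\eta_t=1$, let $b'=b_t$. Otherwise let $b'$ be the
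  position preceding $b_t$. In both cases $f(\xi_{b'})<0$, and
  $b_{t+1}\leqslant b'$ by property (iii) and our numbering. The antiderivative
  $\sigma_tp^{(j-1)}$ of $f$ is thus nondecreasing on an initial part of
  $[0,\xi_{b'}]$ and decreasing on the rest. It is positive at both ends, so it
  is positive throughout. Since $p^{(j-1)}$ is the next separator, the induction
  is complete. In particular, $\xi\in S$.

  The map $p\mapsto(\xi,p/Q_\xi)$ therefore identifies the normalized part of
  $\cG(\Theta)$ with the set of all pairs $(\xi,R)\in S\times\R^{n-k+1}$ for
  which $Q_\xi R$ has the prescribed signs at the nodes. These conditions are
  open, and they are linear in $R$. They force $R$ to have degree $n-k$ and
  positive leading coefficient. The normalized part of $\cT(\Theta)$ is given by
  the further condition that $R>0$ on $\R$, which is also open and convex.

  For $\xi\in S$, choose models of all constraints. Apply Lemma~\ref{LE:stack}
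  to these models, multiplied by the $\sigma_t$, and to the constants prescribed
  above. It shows that both fibers over $\xi$ are nonempty. By
  Lemma~\ref{LE:convex}, both sets are cylinders over $S$, and hence over $U$.
\end{proof}

For a single strict code, $\cG(\{\overline{s}\})$ is homeomorphic to $\R^{n+1}$:
the root and the values of the derivatives at the root are coordinates. By the
theorem, intersections of these cells realize the homotopy type of every basic
open set.

\section{Universality of Root Arrangements}\label{SE:uarr}
An arrangement determines the signs of all derivatives on the whole line, so
Lemma~\ref{LE:sound} applies directly. On the other hand, we must now predict
the order of all their real roots, including those far away from the nodes.

\begin{lemma}\label{LE:far}
  Let $P$ have degree $m$, positive leading coefficient, and no real root
  outside $[z^-,z^+]$. Let $F^{(d+1)}=P$ and $\sigma\in\{-1,1\}$. Assume that
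  \[
    \sigma F^{(j)}(z^+)\geqslant0,\qquad
    \sigma(-1)^{d-j}F^{(j)}(z^-)\geqslant0\qquad(0\leqslant j\leqslant d),
  \]
  with strict inequalities for $j=d$.
  \begin{enumerate}[label=(\roman*)]
  \item If $\sigma=-1$, then each of $F^{(d)}$, \dots,~$F$ has exactly one root
    to the right of $z^+$. These roots are simple and appear in this order going
    outwards. If $\sigma=1$, then there are no such roots.
  \item The same holds to the left of $z^-$, where the roots are present if and
    only if $\sigma=(-1)^m$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  To the right of $z^+$ we have $P>0$, and all the $F^{(j)}$ tend to $+\infty$.
  If $\sigma=1$, then they are positive there, by downward induction on $j$. If
  $\sigma=-1$, then $F^{(d)}$ increases from a negative value, so it has one
  simple root. Each further $F^{(j)}$ decreases from a nonpositive value up to
  the root of $F^{(j+1)}$ and increases afterwards. This proves (i). For (ii),
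  apply (i) to $(-1)^{m+d+1}F(-x)$.
\end{proof}

\begin{theorem}[Universality of Root Arrangements]\label{TH:arr}
  For every basic open set $U$ there are $n$ and a word $\omega$ over
  $\{0,\dots,n-1\}$ such that $\cA(\omega)$ is a cylinder over $U$. The
  construction of $\omega$ is efficient.
\end{theorem}
\begin{proof}
  Take the system of Proposition~\ref{PR:encode} with property (v) and $h=0$.
  Add the position $2L$ and the constraint $(2,-1,0,L,2L)$, which says that
  $\xi_{2L}>2\xi_L$. The new solution set $S'$ is a cylinder over $S$. This time
  we order the constraints by increasing $b$, with $\eta=-1$ first in case of a
  tie.

  \emph{The word.} We build an ordered list of symbols for the nodes and for the
  real roots of a polynomial $P$ and its derivatives. Initially $P$ is a
  positive constant, and the list contains only the nodes. A \emph{step of type}
  $(d,\sigma)$ passes from $P$ to a polynomial $F$ with $F^{(d+1)}=P$. It
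  inserts symbols for the roots of $F$, \dots,~$F^{(d)}$ as follows.

  First, for each position $i$, we make a step of type $(1,1)$ that places a
  root of $F$ at the node $\xi_i$ itself. We call this root the \emph{marker} of
  $\xi_i$. Then, for each constraint $(d,\eta,a,c,b)$ in turn, we make a step of
  type $(0,\eta)$ followed by a step of type $(d,1)$. In the latter step we
  place
  \begin{itemize}
  \item roots of $F$ immediately next to $\xi_a$ and to $\xi_b$, on side $\eta$;
  \item a root of $F'$ immediately next to $\xi_c$, on side $-\eta$;
  \item if $d=3$, a root of $F''$ immediately next to $\xi_0$, on side $\eta$;
  \item if $d=3$, a root of $F$ and a root of $F'$ between the consecutive nodes
    whose positions enclose $-a-b$ and $-c$, respectively.
  \end{itemize}
  Here side $1$ is the right and side $-1$ is the left. The last rule is
  unambiguous: by property (v), nothing has been placed between those nodes
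  before. Every step also adds, at the two ends of the list, the roots specified
  by Lemma~\ref{LE:far} for its type. In the end each node has a marker, and the
  root symbols form a word $\omega$. This takes polynomial time.

  \emph{The fibers.} Let $Y_t$ be the set of pairs $(\xi,P)$, with $\xi\in S'$,
  that realize the list after $t$ steps. Here $P$ is generic, with the
  appropriate degree and positive leading coefficient. Thus
  $Y_0=S'\times\R_{>0}$. We show that each $Y_t$ is a cylinder over $Y_{t-1}$.

  Let the $t$th step have type $(d,\sigma)$, and fix $(\xi,P)\in Y_{t-1}$. Let
  $E$ be the set of all nodes and all real roots of $P$ and its nonconstant
  derivatives. Put $z^-=\min E$ and $z^+=\max E$. A polynomial $F$ with
  $F^{(d+1)}=P$ realizes the new list if and only if
  \begin{enumerate}[label=(\alph*)]
  \item $\sigma F^{(d)}>0$ on $[z^-,z^+]$, and
  \item for $j<d$, the signs of $F^{(j)}$ at the points of $E$ are those implied
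    by the list.
  \end{enumerate}
  These conditions are clearly necessary. Conversely, (a) allows at most $d-j$
  roots of $F^{(j)}$ in $[z^-,z^+]$, counted with multiplicity. Condition (b)
  supplies that many, in the prescribed places relative to $E$. The roots of
  consecutive derivatives then interlace by Rolle's theorem. For $d=3$, the root
  of $F''$ is separated from those of $F$ by nodes. So the order of the new
  roots in $[z^-,z^+]$ is the prescribed one. Lemma~\ref{LE:far} accounts for
  all other real roots.

  Conditions (a) and (b) are convex in the $d+1$ constants of integration. In a
  marker step, (b) reduces to $F(\xi_i)=0$, and we use this equation to
  eliminate the constant term. All remaining conditions are open, because the
  points of $E$ depend continuously on $(\xi,P)$.

  To see that the fiber is nonempty, take a $(d+1)$-fold antiderivative of $P$
  and add a large positive multiple of a polynomial $f$. In a marker step, let
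  the antiderivative vanish at $\xi_i$ and take $f=x-\xi_i$. In a step of type
  $(0,\eta)$, take $f=\eta$. For the step of type $(d,1)$ of a constraint, take
  a model $f$. We must check that the roots of $f$ and its derivatives lie in
  the prescribed components of $\R\setminus E$. For small $\theta$ this is
  immediate from Lemma~\ref{LE:model} and property (v), except for the root
  near $\beta$.

  Suppose that $\eta=1$. Then $b\leqslant L$, and no earlier step has placed a
  root strictly between $\xi_b$ and the next node. By Lemma~\ref{LE:model}(i),
  $\beta$ lies between these two nodes.

  Suppose that $\eta=-1$, and let $b'$ be the position preceding $b$. The only
  point of $E$ that can lie strictly between $\xi_{b'}$ and $\xi_b$ is a root
  $\zeta$ placed next to $\xi_{b'}$ for a constraint $(d',1,a',c',b')$. The
  hypotheses of Lemma~\ref{LE:sound} for that constraint still hold when
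  $\xi_{b'}$ is replaced by any point between $\xi_{b'}$ and $\zeta$. Hence
  $M_{d'}(\xi_{a'},\zeta)\leqslant\xi_{c'}$. Applying Lemma~\ref{LE:model}(i) to
  both constraints gives
  \[
    \zeta<b'+\tfrac1{10}<b-\tfrac1{10}<\beta<\xi_b.
  \]
  If there is no such $\zeta$, the same inequalities hold with $\xi_{b'}$ in its
  place. So in every case $\beta$ lies in the prescribed component, and
  Lemma~\ref{LE:convex} shows that $Y_t$ is a cylinder over $Y_{t-1}$.

  \emph{All realizations.} Let $p\in\cA(\omega)$, and define the nodes to be its
  marker roots. They are increasing and depend continuously on $p$. As in the
  previous proof, we may normalize to $\xi_0=0$ and $\xi_2=2$. The sign of
  $p^{(j)}$ between its roots is determined by the number of letters $j$ to the
  right. By the construction of $\omega$, for each constraint some derivative
  $f$ of $p$ has the signs of its block, and $\eta f^{(d+1)}>0$ between the
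  first and the last node. Lemma~\ref{LE:sound} gives $\xi\in S'$. Therefore the
  normalized part of $\cA(\omega)$ is homeomorphic to the last of the spaces
  $Y_t$, which is a cylinder over $U$.
\end{proof}

\section{Complexity of Realization}\label{SE:complexity}
The class $\exists\R$ consists of the problems that have a polynomial-time
many-one reduction to the existential theory of the reals. It contains NP. We
use the following theorem of Mn\"ev and Shor~\cite{Mn,Sh}; see also~\cite{Ma}.
Given a nonzero sign for each triple of indices, it is $\exists\R$-complete to
decide whether there are points in the plane whose triples have these
orientations. Each orientation condition is a strict quadratic inequality with
coefficients $\pm1$.

\begin{theorem}[Completeness]\label{TH:complete}
  The following problems are $\exists\R$-complete, where $n$ is part of the
  input and is written in unary:
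  \begin{enumerate}[label=(\roman*)]
  \item Is a given set of sign sequences of length $n$ jointly consistent?
  \item Is it the Thom type of a polynomial of degree at most $n$?
  \item Is a given word the root arrangement of a generic polynomial of degree
    $n$?
  \end{enumerate}
  The first two problems remain complete for strict sequences.
\end{theorem}
\begin{proof}
  For hardness, apply Theorems~\ref{TH:types} and~\ref{TH:arr}, with $h=0$, to
  the basic open sets defined by orientation conditions.

  Problem (i) is an existential statement about the coefficients and the roots.
  For (ii) and (iii) we must also exclude further real roots. To this end we
  assert that the polynomial is a nonzero constant times the linear factors of
  its listed roots times factors $(x-\alpha)^2+\gamma^2$ with $\gamma\neq0$. In
  (ii) the empty set is trivially a Thom type, and otherwise the codes determine
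  the degree and the multiplicities. In (iii) we make this assertion for every
  derivative and prescribe the order of the listed roots. With auxiliary
  variables for the coefficients of partial products, the formulas have
  polynomial length.
\end{proof}

Unless $\mathrm{P}=\exists\R$, there is thus no polynomial-time criterion for
any of the three properties. The next two statements are unconditional.

\begin{proposition}[Number of Thom Types]\label{PR:count}
  The polynomials of degree at most $n$ have $2^{\Theta(n\log n)}$ different
  Thom types. The same estimate holds for the number of inclusion-maximal
  jointly consistent sets.
\end{proposition}
\begin{proof}
  A type with $k\leqslant n$ roots is determined by the signs of the $kn$
  polynomials $p^{(j)}(\xi_i)$ in the coefficients and the roots. A family of
  $s\geqslant2$ polynomials of degree at most $D$ in $v$ variables has
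  $(sD)^{O(v)}$ realizable sign vectors~\cite{PoR}. This gives the upper bound.

  Let $n$ be large. Put $m=\lfloor n/4\rfloor$, choose $k\in\{m,m+1\}$ with
  $n-k$ even, and take the nodes $0$, \dots,~$k-1$. Apply Lemma~\ref{LE:stack}
  to $m$ polynomials $x-i_t-\frac12$ with $0\leqslant i_t<k$, and to as many
  constants $1$ as are needed to reach degree $n$. The first $k+2$ entries of a
  code identify its node, so the $k^m$ choices give different types. Finally,
  every maximal jointly consistent set is a type, and it has at most $2^n$
  subsets.
\end{proof}

\begin{proposition}[Size of Realizations]\label{PR:bits}
  There is $\delta>0$ such that, for infinitely many $n$, some set $\Theta$ of
  strict sequences of length $n$ has the following property. It is the Thom type
  of an integer polynomial, but every integer polynomial in $\cG(\Theta)$ has a
  coefficient with at least $2^{n^\delta}$ bits.
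\end{proposition}
\begin{proof}
  Carry out the construction of Theorem~\ref{TH:types} for $U=\R_{>0}$ and
  growing $h$. Then $n$ tends to infinity and is polynomial in $h$. The set
  $\cT(\Theta)$ is a nonempty open cone, so it contains integer polynomials.

  Let $p\in\cG(\Theta)$ have integer coefficients of absolute value at most $H$
  and leading coefficient $a_n$. Let $\zeta_0$, $\zeta_1$, $\zeta_2$ be its
  roots for the positions $0$, $1$, $2$, before normalization. Every complex
  root $\zeta$ satisfies $|a_n\zeta|\leqslant2H$. The number
  \[
    \gamma=a_n(2\zeta_1-\zeta_0-\zeta_2)=a_n(\zeta_2-\zeta_0)\,u_1
  \]
  is a nonzero algebraic integer. It has at most $n^3$ conjugates, each of
  absolute value at most $8H$. Hence
  $(8H)^{1-n^3}\leqslant\gamma\leqslant4H\cdot2^{-2^h}$, which gives
  $\log_2(8H)\geqslant2^h/n^3$.
\end{proof}

\section{Comparison with Earlier Work}\label{SE:relation}
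Ko\v{s}ta and Sturm~\cite{KS} showed that virtual substitution does not need
Weispfenning's case distinction~\cite{W}. For their codes of length $n$, our
results measure what is saved by avoiding it. The number of maximal cases is
superexponential, and it is $\exists\R$-complete to decide whether given codes
belong to a common case. There is no conflict with the algorithms that compute
the codes of a given polynomial~\cite{CR}, or with the parametric descriptions
of Perrucci and Roy~\cite{PR}. The hard problem is to decide which of the
described cases are nonempty.

For real-rooted polynomials, Anderson~\cite{An} found two arrangements of degree
four that are compatible with Rolle's theorem but do not occur. Kostov
classified degree five~\cite{Ko02}. Kostov and Shapiro~\cite{KoS} and Shapiro
and Shapiro~\cite{SS} also studied functions whose $n$th derivative has constant
sign. For $d=2$, the inequality in Lemma~\ref{LE:sound} is essentially one of
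those in~\cite{SS}.

A related problem prescribes the signs of the coefficients and the numbers of
positive and negative roots; see~\cite{FKS}, and~\cite{Ko26} for recent work on
such problems. Sign patterns are joined by means of a small parameter
in~\cite{FKS}, in the same spirit as Lemma~\ref{LE:stack}. Kostov showed that
the sets in that problem can be disconnected~\cite{Ko22}. We know of no earlier
universality or hardness theorem for Thom types or root arrangements.

Our theorems are modeled on those of Mn\"ev and Shor for point
configurations~\cite{Mn,Sh}, and the reduction to elementary inequalities in
Lemma~\ref{LE:normal} is of a standard kind. Working at a tiny scale with linear
constraints and with curved inequalities in both directions is familiar from
$\exists\R$-hardness proofs, in particular that of Miltzow and
Schmiermann~\cite{MS}. The new ingredient is the realization of such a system by
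the derivatives of one polynomial, with every sign prescribed.

\section{Towards Real-Rooted Polynomials}\label{SE:open}
Our constructions need non-real roots. If $p$ is real-rooted, then a root of
$p^{(j)}$ lies between any two distinct roots of $p^{(j+1)}$. The derivatives of
constant sign that separate our blocks violate this rule. So the theorems do not
settle the problem of~\cite{SS} for real-rooted polynomials, and it remains open
whether universality holds there.

The number of codes in Theorem~\ref{TH:complete} grows with the input. For
virtual substitution it would also be useful to know the complexity of joint
consistency for a fixed number of codes. This governs how cheaply short
conjunctions of guards can be recognized as unsatisfiable.

\end{document}
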